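# Identification Complexity of $L_p$ Least Squares: A Bound for Every Design Matrix with Probing Steps, and a Sharp Smoothed Threshold without Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many iterations are needed to reach the final support in least squares with an $L_p$ penalty, $0<p<1$. Let $1/\alpha$ be the step size, with $\|A\|^2\le(1-\theta)\alpha$ for some $\theta>0$. Let $\nu$ be the smallest nonzero magnitude returned by the proximal mapping, and let $\Delta$ be the initial optimality gap. We first add Newton steps and simple probing steps to the proximal gradient method (PG). For every design matrix, observation and starting point, the resulting method stops within $O\big(1+(\theta^{-1}+p^{-2})\Delta/(\alpha\nu^2)\big)$ iterations. From its output, PG never changes the support, and Newton's method converges quadratically to a strict local minimizer. We then show that PG alone has a sharp threshold under observation noise. If $\lambda_{\min}(A^\top A)/\alpha$ exceeds $p/2$ by a fixed amount, Gaussian noise gives a polynomial identification bound with high probability. For every $\mu<p/2$, there are instances with $\lambda_{\min}(A^\top A)\ge\mu\alpha$ on which PG, started at the origin, needs $2^{\Omega(n)}$ iterations. In normalized units, this lower bound survives every perturbation of size $n^{-4}$ of the observations and the starting point, together with every relative perturbation of that size of the entries of $A$.

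**Keywords:** Active set, $L_p$ regularization, Proximal gradient method, Newton's method, Smoothed analysis

**MSC Classification:** 90C26, 90C60, 65K05

## 1 Introduction

We are concerned with the sparse regression model

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x):=\tfrac12\|A\mathbf x-\mathbf b\|^2+\gamma\|\mathbf x\|_p^p,\qquad 0<p<1,\ \gamma>0,\tag{1}$$

and with the proximal gradient method (PG) with step size $1/\alpha$. Throughout, arithmetic is exact and

$$\|A\|^2\le(1-\theta)\alpha\quad\text{for some }\theta\in(0,1).\tag{2}$$

Nonzero entries produced by PG have magnitude at least $\nu=(2\gamma(1-p)/\alpha)^{1/(2-p)}$. Each change of support therefore lowers $F$ by a fixed amount, and the support is constant from some least index $J$ on. After that index the problem is smooth and higher-order methods apply. We write $\Delta=F(\mathbf x^0)-\min F$.

For convex problems, identification times have been bounded in terms of a margin at the solution [2, 3], and recently without strict complementarity [4]. Tao and Zhang [1] took up the nonconvex case. They bound $J$ by $N+\log_{1/q}N$, where $N$ is the total decrease of a merit function divided by the cost of one support change. The factor $q<1$ is shown to exist for each run, but it is not estimated from the data. For the $L_p$ model they also require a strong convexity modulus larger than

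$$\gamma p(1-p)\nu^{p-2}=p\alpha/2.\tag{3}$$

This excludes every underdetermined system, and under (2) every system with $\operatorname{cond}(A^\top A)\ge2/p$.

For general $A$, global minimization of (1) is strongly NP-hard [5], while approximate stationary points can be found in time polynomial in the inverse accuracy [6, 7]. Hybrids of PG and Newton-type methods identify the support after finitely many steps [8, 9], but their fast rates apply only after an unspecified time. Two questions remain.

**Q1:** *Can the final support be reached and certified within a number of iterations known in advance, with no assumption on $A$?*

**Q2:** *For PG itself, is the constant (3) an artifact of the analysis, at least when the observations are noisy?*

**Contributions** We answer Q1 affirmatively for PG supplemented by Newton and probing steps. The method stops within $O\big(1+(\theta^{-1}+p^{-2})\Delta/(\alpha\nu^2)\big)$ iterations, each using one eigendecomposition on the current support (Theorem 1). The count involves no dimension, condition number or margin. It rests on a dichotomy: along any direction, either a long step lowers $F$ by a constant, or $F$ satisfies a self-concordance inequality.

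The answer to Q2 is negative. Above the constant (3), Gaussian observation noise yields a polynomial bound on $J$ (Theorem 2). Arbitrarily close below it, there are instances on which $J\ge2^{\Omega(n)}$ for every noise vector in a box of inverse-polynomial size (Theorem 3). On these instances PG measures the perturbation and cancels it by bisection, and so steers itself into an exponentially narrow bottleneck. Theorem 3 allows relative perturbations of the entries of $A$. It does not cover dense additive ones.

Several ingredients have precedents. Hu, Li, Meng and Yang [10] used higher derivatives of $|t|^p$ to show that local minimizers of (1) have positive definite restricted Hessians. Lemma 4 is a quantitative form of that idea, combined with self-concordance [11]. Single-coordinate improvement tests are standard [12]. The lower bound uses the simulation of circuits by symmetric networks, as in [13], and the inverse square-root passage time near a fold [14].

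Smoothed analysis is due to Spielman and Teng [15]; see [16] for recent upper bounds for gradient descent. The closest lower bounds we know concern gradient descent on a fixed function with a random start [17], and a combinatorial local search with perturbed weights [18].

**Organization:** Section 2 fixes the normalization and records basic facts. Section 3 presents the probing method. Sections 4 and 5 treat PG above and below the threshold. Section 6 concludes.

## 2 Preliminaries and Basic Concepts

Norms without a subscript are Euclidean or spectral, and $I(\mathbf x)$ is the support of $\mathbf x$. Replacing $(\mathbf x,A,\mathbf b,F)$ by $(\mathbf x/\nu,\ A/\sqrt\alpha,\ \mathbf b/(\nu\sqrt\alpha),\ F/(\alpha\nu^2))$, we assume from now on that

$$\alpha=\nu=1,\qquad\gamma=\frac1{2(1-p)}.$$

Put $r(t)=\gamma|t|^p$, $\chi(t)=t+r'(t)$ for $t\ne0$, and $\tau=\chi(1)=\frac12+\gamma$. Then $r''(t)=-\frac p2|t|^{p-2}$. Let $P:[\tau,\infty)\to[1,\infty)$ be the inverse of $\chi$ on $[1,\infty)$. It satisfies

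$$1\le P'\le(1-p/2)^{-1}\le2.$$

Set $B=\mathrm{Id}-A^\top A$, $\mathbf c=A^\top\mathbf b$ and $\mathbf q(\mathbf x)=B\mathbf x+\mathbf c$. By (2), $\theta\,\mathrm{Id}\preceq B\preceq\mathrm{Id}$. A PG step is $x_i^+\in\operatorname{Prox}_r(q_i(\mathbf x))$ for all $i$, with ties broken arbitrarily. On $S=I(\mathbf x)$, the restricted gradient is

$$\nabla_SF(\mathbf x)=\chi(\mathbf x_S)-\mathbf q_S(\mathbf x).\tag{4}$$

**Lemma 1** ([19]). *The set $\operatorname{Prox}_r(q)$ equals $\{0\}$ if $|q|<\tau$, $\{0,\operatorname{sign}q\}$ if $|q|=\tau$, and $\{\operatorname{sign}(q)P(|q|)\}$ if $|q|>\tau$.*

Call $\mathbf x$ *admissible* if its nonzero entries have magnitude at least 1. Every PG step returns an admissible point.

**Lemma 2.** *A PG step satisfies*

$$F(\mathbf x^+)\le F(\mathbf x)-\tfrac\theta2\|\mathbf x^+-\mathbf x\|^2,\qquad\|\nabla_{I(\mathbf x^+)}F(\mathbf x^+)\|\le\|\mathbf x^+-\mathbf x\|.$$

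*Proof* The point $\mathbf x^+$ minimizes $M(\mathbf y)=\frac12\|\mathbf y-\mathbf q(\mathbf x)\|^2+\gamma\|\mathbf y\|_p^p$, and

$$F(\mathbf y)-F(\mathbf x)=M(\mathbf y)-M(\mathbf x)-\tfrac12(\mathbf y-\mathbf x)^\top B(\mathbf y-\mathbf x).\tag{5}$$

This gives the first claim. By (4), the gradient in the second claim is a subvector of $B(\mathbf x-\mathbf x^+)$. □

We shall use the margin condition

$$\operatorname{sign}(x_i)\,q_i(\mathbf x)>\tau+\tfrac\theta4\ \ \text{if }x_i\ne0,\qquad|q_i(\mathbf x)|<\tau-\tfrac\theta4\ \ \text{if }x_i=0.\tag{6}$$

To *flip* coordinate $i$ is to replace a nonzero $x_i$ by 0, or a zero $x_i$ by $\operatorname{sign}q_i(\mathbf x)$.

**Lemma 3.** *If $\mathbf x$ is admissible and (6) fails at $i$, then flipping $i$ lowers $F$ by at least $\theta/4$.*

*Proof* If $x_i=0$, the flip changes $M$ by $\tau-|q_i|\le\theta/4$. If $x_i\ge1$, it changes $M$ by

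$$x_i\big(q_i-x_i/2-\gamma x_i^{p-1}\big)\le x_i(q_i-\tau)\le\theta x_i/4,$$

because $\min_{t>0}(t/2+\gamma t^{p-1})=\tau$. The case $x_i\le-1$ is symmetric. Now apply (5). □

## 3 A Probing Framework for Identification

Let $\mathbf x\neq\mathbf 0$ be admissible, with support $S$, restricted gradient $\mathbf g$ and restricted Hessian $H$. Note that $H\preceq\mathrm{Id}$. For $\mathbf h,\mathbf h',\mathbf h''\in\mathbb R^S$ define

$$|\mathbf h|_4=\Big(\sum_{i\in S}|x_i|^p\frac{h_i^4}{x_i^4}\Big)^{1/4},\qquad T(\mathbf h,\mathbf h',\mathbf h'')=\kappa_3\sum_{i\in S}|x_i|^p\frac{h_ih_i'h_i''}{x_i^3},\qquad\kappa_3=\frac{p(2-p)}{12}.$$

Admissibility gives $|h_i/x_i|\le|\mathbf h|_4$. Put $\varepsilon=p/768$ and $\omega=(2\varepsilon)^{-1/2}>19$.

**Definition 1.** *To probe $\mathbf h\ne\mathbf 0$ is to evaluate $F$ at $\mathbf x\pm\mathbf h/|\mathbf h|_4$. The probe succeeds if one of the two values is at most $F(\mathbf x)-\varepsilon$. Otherwise $\mathbf h$ is blocked. The zero vector counts as blocked.*

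When $H\succ0$, write $\|\mathbf h\|_H=(\mathbf h^\top H\mathbf h)^{1/2}$ and $\lambda=\|H^{-1}\mathbf g\|_H$.

**Lemma 4** (Descent or self-concordance). *If $|\mathbf h|_4\le1$, then*

$$F(\mathbf x+\mathbf h)\le F(\mathbf x)+\mathbf g^\top\mathbf h+\tfrac12\mathbf h^\top H\mathbf h+T(\mathbf h,\mathbf h,\mathbf h)-2\varepsilon|\mathbf h|_4^4.\tag{7}$$

*Every blocked $\mathbf h$ satisfies $\mathbf h^\top H\mathbf h\ge2\varepsilon|\mathbf h|_4^2$. If moreover $H\succ0$, then*

$$|\mathbf h|_4\le\omega\|\mathbf h\|_H,\qquad|T(\mathbf h,\mathbf h,\mathbf h)|\le(\omega/2+\lambda\omega^2)\|\mathbf h\|_H^3.\tag{8}$$

*Proof* Let $\phi(s)$ be $\gamma(1+s)^p$ minus its quadratic Taylor polynomial at 0. Since the loss is quadratic,

$$F(\mathbf x+\mathbf h)=F(\mathbf x)+\mathbf g^\top\mathbf h+\tfrac12\mathbf h^\top H\mathbf h+\sum_{i\in S}|x_i|^p\phi(h_i/x_i).\tag{9}$$

We have $\phi'''(0)=6\kappa_3$ and

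$$\phi^{(4)}(s)=-\tfrac p2(2-p)(3-p)(1+s)^{p-4}\le-p/16\qquad(-1<s\le1).$$

Hence $\phi(s)\le\kappa_3s^3-2\varepsilon s^4$ on $[-1,1]$, which proves (7).

If $\mathbf h$ is blocked and $|\mathbf h|_4=1$, applying (7) to $\pm\mathbf h$ gives

$$\tfrac12\mathbf h^\top H\mathbf h\ge\varepsilon+|\mathbf g^\top\mathbf h+T(\mathbf h,\mathbf h,\mathbf h)|.$$

By scaling, every blocked $\mathbf h$ satisfies $\mathbf h^\top H\mathbf h\ge2\varepsilon|\mathbf h|_4^2$ and

$$|T(\mathbf h,\mathbf h,\mathbf h)|\le\tfrac12(\mathbf h^\top H\mathbf h)|\mathbf h|_4+|\mathbf g^\top\mathbf h|\,|\mathbf h|_4^2.$$

Together with $|\mathbf g^\top\mathbf h|\le\lambda\|\mathbf h\|_H$, this yields (8). □

The algorithm probes only the directions that its own analysis needs. Its parameters are

$$\lambda_0=\frac1{100\omega^2},\qquad\mu=\varepsilon\big(1+2F(\mathbf x^0)\big)^{-2/p},\qquad\delta=\frac{\theta\mu^2}{40},\qquad K=\lceil\log_4(9/\delta)\rceil.$$

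A bar denotes normalization in $\|\cdot\|_H$, with $\bar{\mathbf 0}=\mathbf 0$.

---

**Algorithm 1** Proximal gradient with probing for solving (1)

Start from $\mathbf x=\mathbf x^0$ and repeat the following iteration. Whenever a probe succeeds, move to the better of its two points and end the iteration.

1. Replace $\mathbf x$ by a PG step from $\mathbf x$. Form $S$, $\mathbf g$ and $H$.
2. If (6) fails at some $i$, flip $i$ and end the iteration.
3. If $S=\emptyset$, stop. Otherwise probe an eigenvector for the least eigenvalue of $H$. If $\|\mathbf g\|\le\delta$, stop.
4. Set $\mathbf h^0=\mathbf 0$ and $\mathbf h^1=-H^{-1}\mathbf g$. Probe $\mathbf h^1$. If $\lambda\ge\lambda_0$, move to $\mathbf x+\frac{\lambda_0}2\bar{\mathbf h}^1$ and end the iteration.
5. For $k=1,\dots,K$, set $\mathbf h^{k+1}=\mathbf h^k-H^{-1}\nabla_SF(\mathbf x+\mathbf h^k)$, and probe $\mathbf h^{k+1}$ and the four vectors $\bar{\mathbf a}^k\pm\bar{\mathbf d}^k\pm\bar{\mathbf d}^{k+1}$. Here $\mathbf a^k=\mathbf h^k+\mathbf h^{k-1}$ and $\mathbf d^k=\mathbf h^k-\mathbf h^{k-1}$. After the loop, move to $\mathbf x+\mathbf h^K$.

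---

**Lemma 5.** *Suppose that $H\succ0$ and Line 5 is reached. The loop is then well defined. If none of its probes succeeds, then*

$$|\mathbf h^K|_4\le\tfrac14,\qquad F(\mathbf x+\mathbf h^K)\le F(\mathbf x),\qquad\|\nabla_SF(\mathbf x+\mathbf h^K)\|\le4^{-K}.$$

*Proof* Here $\lambda<\lambda_0$, so by (8) blocked vectors satisfy $|T(\mathbf h,\mathbf h,\mathbf h)|\le\omega\|\mathbf h\|_H^3$. We show by induction that $\|\mathbf d^k\|_H\le4^{1-k}\lambda$ as long as all probes fail. This holds for $k=1$. If it holds up to $k$, then

$$\|\mathbf h^j\|_H\le\tfrac43\lambda,\qquad|\mathbf h^j|_4\le\tfrac43\omega\lambda\le\tfrac14\qquad(j\le k).$$

In particular $\mathbf h^{k+1}$ is defined.

The four vectors $\bar{\mathbf a}^k\pm\bar{\mathbf d}^k\pm\bar{\mathbf d}^{k+1}$ are blocked and have $H$-norm at most 3. Both $\bar{\mathbf d}^k$ and $\bar{\mathbf d}^{k+1}$ are signed averages of them, so $|\bar{\mathbf d}^k|_4,|\bar{\mathbf d}^{k+1}|_4\le3\omega$. The identity $24abc=\sum_{s,s'=\pm1}ss'(a+sb+s'c)^3$ gives

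$$|T(\bar{\mathbf a}^k,\bar{\mathbf d}^k,\bar{\mathbf d}^{k+1})|\le\tfrac92\omega.$$

By (9) and the recursion,

$$\|\mathbf d^{k+1}\|_H^2=-\sum_{i\in S}|x_i|^p\big[\phi'(h_i^k/x_i)-\phi'(h_i^{k-1}/x_i)\big]\,d_i^{k+1}/x_i.$$

On $|s|\le\frac12$ we have $|\phi^{(4)}|\le24$. Hence $\phi'(s)=3\kappa_3s^2+\psi(s)$ with $|\psi'(s)|\le12s^2$. Hölder's inequality now yields

$$\begin{aligned}\|\mathbf d^{k+1}\|_H^2&\le3|T(\mathbf a^k,\mathbf d^k,\mathbf d^{k+1})|+12\big(|\mathbf h^k|_4^2+|\mathbf h^{k-1}|_4^2\big)|\mathbf d^k|_4|\mathbf d^{k+1}|_4\\&\le\big(36\omega\lambda+384\omega^4\lambda^2\big)\|\mathbf d^k\|_H\|\mathbf d^{k+1}\|_H.\end{aligned}$$

The last parenthesis is less than $\frac14$, which completes the induction.

It follows that $\|\nabla_SF(\mathbf x+\mathbf h^K)\|=\|H\mathbf d^{K+1}\|\le\|\mathbf d^{K+1}\|_H\le4^{-K}$. Also $\|\mathbf h^K-\mathbf h^1\|_H\le\lambda/3$, so (7) gives

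$$F(\mathbf x+\mathbf h^K)-F(\mathbf x)\le-\tfrac12\lambda^2+\tfrac1{18}\lambda^2+\omega\big(\tfrac43\lambda\big)^3\le0.\qquad\square$$

**Theorem 1** (Identification for every design matrix). *Let $A$ satisfy (2), and let $\mathbf b$ and $\mathbf x^0$ be arbitrary. Algorithm 1 stops after at most*

$$2+\max\{8/\theta,\ 16/\lambda_0^2\}\,\Delta=O\big(1+(\theta^{-1}+p^{-2})\Delta\big)$$

*iterations, at a point $\mathbf x$ with $F(\mathbf x)\le F(\mathbf x^0)$. There is a strict local minimizer $\mathbf x^\infty$ of $F$, with the sign pattern of $\mathbf x$, such that:*

*(i) PG started at $\mathbf x$ keeps this sign pattern forever and converges to $\mathbf x^\infty$. Each step multiplies $F-F(\mathbf x^\infty)$ by at most $(1+\theta\mu)^{-1}$.*

*(ii) Newton's method on $I(\mathbf x)$, started at $\mathbf x$, is within $\mu\,20^{-2^k}$ of $\mathbf x^\infty$ after $k$ steps.*

*Proof* We first check that the iterations are well defined and never increase $F$. While $F(\mathbf x)\le F(\mathbf x^0)$, we have $\|\mathbf x\|_p^p\le2F(\mathbf x^0)$. By the Cauchy–Schwarz inequality,

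$$\|\mathbf h\|^2\le|\mathbf h|_4^2\Big(\sum_{i\in S}|x_i|^{4-p}\Big)^{1/2}\le|\mathbf h|_4^2\big(1+2F(\mathbf x^0)\big)^{2/p}.$$

So if the eigenvector in Line 3 is blocked, Lemma 4 gives $H\succeq2\mu\,\mathrm{Id}$. For the move in Line 4, put $t=\lambda_0/2$. By (7) and (8), it changes $F$ by at most

$$-t\lambda+\tfrac12t^2+t^3(\omega/2+\lambda\omega^2)\le-\tfrac34t\lambda+\tfrac34t^2\le-\lambda_0^2/8.$$

The other moves are covered by Definition 1 and Lemmas 2, 3 and 5.

Next we count iterations. Call one *productive* if it lowers $F$ by at least $\varepsilon_1=\min\{\theta/4,\lambda_0^2/8\}$. Since $\varepsilon_1\le\varepsilon$, an iteration that is neither productive nor final completes Line 5. It ends at a point $\mathbf x'$ whose nonzero entries have magnitude at least $\frac34$.

Let $\mathbf x''$ be the next PG step. If the sign pattern changes, then $F$ drops by at least $\frac\theta2\cdot\frac9{16}\ge\frac\theta4$. Otherwise $\chi(\mathbf x''_S)-\chi(\mathbf x'_S)=-\nabla_SF(\mathbf x')$. As $\chi'\ge\frac19$ on $|t|\ge\frac34$, Lemmas 2 and 5 give

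$$\|\nabla_SF(\mathbf x'')\|\le\|\mathbf x''-\mathbf x'\|\le9\cdot4^{-K}\le\delta.$$

In both cases the next iteration is productive or final. The total is therefore at most $2\Delta/\varepsilon_1+2$.

Finally, consider the output $\mathbf x$. If $\mathbf x=\mathbf 0$, it is a strict local minimizer and PG fixes it by (6). Otherwise let $U$ be the closed ball of radius $\mu/2$ about $\mathbf x$ in $\mathbb R^S$. On $U$ the restricted Hessian is 2-Lipschitz, so it is at least $\mu\,\mathrm{Id}$. Every point of $V=\{\mathbf y\in U:F(\mathbf y)\le F(\mathbf x)\}$ thus satisfies

$$\|\mathbf y-\mathbf x\|\le2\delta/\mu=\theta\mu/20.$$

The minimizer $\mathbf x^\infty$ of $F$ on $U$ is therefore interior. It is a strict local minimizer in $\mathbb R^n$, because $|t|^p$ dominates linear terms in the coordinates outside $S$.

For $\mathbf y\in V$ we have $\|\mathbf q(\mathbf y)-\mathbf q(\mathbf x)\|<\theta/4$. By (6), the PG step $\mathbf y^+$ has the sign pattern of $\mathbf x$. By (4), $\|\mathbf y^+-\mathbf x\|\le2(\|\mathbf y-\mathbf x\|+\delta)\le\mu/2$, so $\mathbf y^+\in V$. Strong convexity and Lemma 2 give

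$$F(\mathbf y^+)-F(\mathbf x^\infty)\le\frac{\|\mathbf y^+-\mathbf y\|^2}{2\mu}\le\frac{F(\mathbf y)-F(\mathbf y^+)}{\theta\mu},$$

which proves (i). The Newton errors satisfy $e_0\le\mu/20$ and $e_{k+1}\le e_k^2/\mu$, which proves (ii). □

*Remark 1* An iteration forms and diagonalizes $H$ once. It also uses $O(K)$ matrix–vector products and evaluations of $F$ and $\nabla_SF$, where $K=O\big(p^{-1}\log(2+F(\mathbf x^0))+\log\frac1{p\theta}\big)$. The absolute constants have not been optimized.

## 4 Proximal Gradient above the Threshold

PG alone admits no bound like that of Theorem 1, even for $n=1$. Take $A^2\in(p/2,1)$, $c=A^2+r'(1)-\epsilon$ and $x^0=2$. For $\epsilon=0$ the iterates decrease to 1 without reaching it. For small $\epsilon>0$ they jump to 0, at a time that tends to infinity as $\epsilon\downarrow0$. Above the threshold, noise removes such coincidences.

**Theorem 2** (Polynomial smoothed bound). *Suppose that $(p/2+\mu)\mathrm{Id}\preceq A^\top A\preceq(1-\theta)\mathrm{Id}$ with $\mu>0$. Let $\mathbf b$ be Gaussian with arbitrary mean and covariance $\sigma^2\mathrm{Id}$, $\sigma>0$, and let $\eta\in(0,1)$. With probability at least $1-\eta$, PG satisfies, for all starting points simultaneously,*

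$$J\le1+\frac{2\Delta}\theta\left(2+\frac1\mu\log_+\frac{40\,n\,3^n\sqrt{2\Delta/\theta}}{\eta\mu\sigma\sqrt p}\right).$$

*Proof* Put $\epsilon=\eta\mu\sigma\sqrt p/(40n3^n)$. Call $\mathbf c$ *bad* if some admissible $\mathbf x$ and some index $i$ satisfy

$$\|\nabla_{I(\mathbf x)}F(\mathbf x)\|\le\epsilon,\qquad|q_i(\mathbf x)-s\tau|\le\epsilon\quad\text{for some }s\in\{\pm1\}.$$

Fix the sign pattern, with support $S$. Fix also $i$, $s$, and the entries $c_j$ for $j\ne i$. Suppose that $(\mathbf x,c_i)$ and $(\mathbf x',c_i')$ both satisfy these conditions. If $i\in S$, then (4) gives $|\chi(x_i)-\chi(x_i')|\le4\epsilon$. So $|x_i-x_i'|\le8\epsilon$, whether or not $i\in S$.

The function $F$ is $\mu$-strongly convex on the admissible points with this sign pattern. The gradient conditions on $S\setminus\{i\}$ therefore give $\mu\|(\mathbf x-\mathbf x')_{S\setminus\{i\}}\|\le10\epsilon$. Consequently

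$$|c_i-c_i'|\le2\epsilon+\|\mathbf x-\mathbf x'\|\le20\epsilon/\mu.$$

The covariance of $\mathbf c$ is at least $\frac p2\sigma^2\mathrm{Id}$, so the conditional density of $c_i$ is at most $1/(\sigma\sqrt p)$. A union bound over the $2n3^n$ choices shows that $\mathbf c$ is bad with probability at most $\eta$.

Now split $\mathbf x^1,\mathbf x^2,\dots$ into maximal phases of constant sign pattern. By Lemma 2, at most $2\Delta/\theta$ phases are finite, and every step has length at most $\sqrt{2\Delta/\theta}$. Within a phase, successive steps contract by the factor $\|B\|/(1-p/2)\le1-\mu$.

Let $N=\lceil\mu^{-1}\log_+(\sqrt{2\Delta/\theta}/\epsilon)\rceil$. If a finite phase has more than $N+1$ iterates, its last iterate satisfies $\|\mathbf x^k-\mathbf x^{k-1}\|\le\epsilon$. The vectors $\mathbf q(\mathbf x^{k-1})$ and $\mathbf q(\mathbf x^k)$ are then within $\epsilon$ of each other and produce different sign patterns. By Lemmas 1 and 2, $\mathbf c$ is bad. For all other $\mathbf c$ we obtain $J\le1+(2\Delta/\theta)(N+1)$. □

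## 5 Proximal Gradient below the Threshold

**Theorem 3** (Robust exponential lower bound). *For every $p\in(0,1)$ and $\mu\in(0,p/2)$ there are constants $\theta,c,C>0$ with the following property. For infinitely many $n$ there are a matrix $A$, with $n$ columns and at most $Cn$ rows, and a vector $\mathbf b$ with $\|\mathbf b\|_\infty\le C$, such that whenever*

$$|\tilde A_{ij}-A_{ij}|\le n^{-4}|A_{ij}|\ \ \text{for all }i,j,\qquad\|\tilde{\mathbf b}-\mathbf b\|_\infty\le n^{-4},\qquad\|\mathbf x^0\|_\infty\le n^{-4},\tag{10}$$

*we have $\mu\,\mathrm{Id}\preceq\tilde A^\top\tilde A\preceq(1-\theta)\mathrm{Id}$, and PG on $(\tilde A,\tilde{\mathbf b})$ started at $\mathbf x^0$ has $J\ge2^{cn}$.*

The idea is as follows. Two coordinates sit near a fold of the objective. Each has a slope $\delta$ there, which depends on the perturbation. It passes the fold in about $\delta^{-1/2}$ steps if $\delta>0$, and is trapped if $\delta<0$. The remaining coordinates act as switches. They use one of the two as a timer to test the sign of the other's slope, reduce that slope accordingly, and then exchange the roles. A switch that is off is exactly zero, so it does not disturb these measurements.

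### 5.1 The Construction

Fix $\kappa\in(\mu,p/2)$, and let $y^*>1$ solve $\kappa+r''(y^*)=0$. Put

$$c^*=\kappa y^*+r'(y^*),\qquad G(u)=\kappa(y^*+u)+r'(y^*+u)-c^*.$$

Then $G(0)=G'(0)=0$, $G''>0$ and $0<c^*\le\kappa+r'(1)<\tau$. Fix $0<u_0<\min\{1,y^*-1\}$.

An integer $K$, depending only on $p,\kappa,u_0$, will be chosen in Section 5.4. For a large integer $m$, set

$$R=1500+2K,\qquad\Lambda=3R^2,\qquad\beta=10^{-5}/\Lambda,\qquad\ell=\frac{u_0}{100m},\qquad h_i=(4/5)^i\ell^3.$$

Asymptotic notation refers to $m\to\infty$. It is uniform in time and over (10).

There are three *analog* coordinates $y_1,y_2,w$, and we write $u_a=y_a-y^*$. All other coordinates are *gates*, which are *on* when nonzero. Each gate is either a *pulse* or a *latch*.

The gates are arranged in $m$ *rounds*. A round consists of one *forced* stage followed by $K$ *ordinary* stages, and the stages are numbered consecutively. In odd rounds $y_1$ is *tested* and $y_2$ is the *timer*. In even rounds the roles are reversed. Stage $j$ has latches $s_j,f_j,o_j$. For $a=1,2$ it also has two pulses, a *detector* $d_{ja}$ and a *resetter* $e_{ja}$.

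Round $i$ has three further latches, called *trims* (Table 1). Each trim $z$ is attached to one $y_a$, has a weight $\omega_z$, and is linked to some of the resetters of $y_a$. The second trim is omitted in round 1. No resetter is linked to more than one trim.

**Table 1** The trims of round $i$

| Trim | Attached to | Weight | Linked to its coordinate's resetters in |
|---|---|---|---|
| first | the timer | $-2h_{i-1}$ | the forced stage of round $i$ |
| second | the tested coordinate | $\frac32h_{i-2}$ | the forced stage of round $i$ |
| third | the tested coordinate | $h_i$ | the ordinary stages of round $i$ |

Finally, there are $m$ pairs consisting of a pulse $\iota$, called an *igniter*, and a latch $\iota'$. The dimension is $n=\Theta(m)$.

We define $B$ and $\mathbf c$ by listing the entries of $\mathbf q(\mathbf x)$. Let $\pi_0=P(\tau+\beta)$, and let $\sum'$ run over ordinary stages. For the analog coordinates,

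$$\begin{aligned}q_{y_a}&=(1-\kappa)y_a+c^*+4\ell\sum_je_{ja}-\ell^2{\sum_j}'d_{ja}+\sum_{z\text{ attached to }y_a}\omega_zz+\frac{(1-\kappa)y^*}{m\pi_0}\sum\iota,\\q_w&=\tfrac12w+\chi(2)-1+\tfrac12y^*\ell^2{\sum_j}'(d_{j1}+d_{j2})+\frac1{m\pi_0}\sum\iota.\end{aligned}$$

The gates are listed in Table 2. There $o_0$ stands for the constant 1, and all other terms that refer to nonexistent gates are dropped.

**Table 2** Inputs of the gates

| Gate $v$ | $q_v-\tau$ |
|---|---|
| $d_{ja}$, ordinary | $\beta(30d_{ja}+20e_{ja}-100o_j)+\ell^2(\frac12y^*w-y_a)+\ell^3(2s_j-4)$ |
| $d_{ja}$, forced | $\beta(30d_{ja}+20e_{ja}-100o_j)+\ell^3(2s_j-1)$ |
| $e_{ja}$, linked to $z$ | $\beta(30e_{ja}+20d_{ja}-100o_j+2f_j+2z-10)+4\ell y_a$ |
| $s_j$ | $\beta(\Lambda s_j+2o_{j-1}-1)+2\ell^3(d_{j1}+d_{j2})$ |
| $f_j$ | $\beta(\Lambda f_j+2e_{j1}+2e_{j2}+1000o_j-1)$ |
| $o_j$ | $\beta\big(\Lambda o_j+1000f_j-100\sum_a(d_{ja}+e_{ja})+2s_{j+1}-1\big)$ |
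| $z$, attached to $y_a$ | $\beta\big(\Lambda z+2\sum_{e\text{ linked to }z}e-1\big)+\omega_zy_a$ |
| $\iota$ | $\beta(\iota-10\iota'+1)+\big((1-\kappa)y^*(y_1+y_2)+w\big)/(m\pi_0)$ |
| $\iota'$ | $\beta(\Lambda\iota'-10\iota+1)$ |

Every coupling occurs in both directions with the same coefficient, so $B$ is symmetric.

**Lemma 6.** *For large $m$, the pair $(B,\mathbf c)$ arises from data $(A,\mathbf b)$ of the size stated in Theorem 3. Under (10), the spectral bounds hold with $\theta=\beta/4$. Each entry of $A^\top A$ changes by a factor $1+O(n^{-4})$. Each $q_v(\mathbf x)$ changes by $O(n^{-4})=o(\ell^3)$ when $\|\mathbf x\|_\infty=O(1)$.*

*Proof* Up to a matrix of Frobenius norm $O(m^{-1/2})$, we have $B=\operatorname{diag}(1-\kappa,1-\kappa,\frac12)\oplus\beta B_0$, where $B_0$ collects the coefficients of $\beta$ in Table 2.

The block of $B_0$ on the pulses is at least $\mathrm{Id}$. The off-diagonal entries involving a latch have absolute row sums at most $R$. If the pulse and latch parts of a vector have norms $s$ and $t$, its quadratic form is at least

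$$s^2-2Rst+(\Lambda-R)t^2\ge\tfrac12(s^2+t^2).$$

Also $\|\beta B_0\|\le2\cdot10^{-5}$. So the spectrum of $Q=\mathrm{Id}-B$ lies in $[\kappa-o(1),\,1-\beta/2+o(1)]$.

For each unordered pair $v\ne v'$ with $Q_{vv'}\ne0$, give $A$ one row with two nonzero entries whose product is $Q_{vv'}$. For two gates, take entries of equal magnitude. For a gate and an analog coordinate, take $\frac14$ and $4Q_{vv'}$ respectively. The squared column norms are then at most $\frac14$ for gates and $O(1/m)$ for analog coordinates.

Append a diagonal block, with entries bounded away from zero, so that $A^\top A=Q$. Choose $\mathbf b$ supported on that block with $A^\top\mathbf b=\mathbf c$. Each entry of $Q$ is a single product or a sum of squares of entries of $A$. The columns of $A$ and $Q$ have bounded absolute sums. The perturbation claims follow. □

From here on, PG runs on fixed perturbed data satisfying (10).

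### 5.2 The Switching Pattern

A stage *opens* when its latch $s_j$ turns on. It *closes* one step after $o_j$ turns on.

**Lemma 7.** *For large $m$, the following hold from time 2 until the last stage closes.*

*(i) Every gate lies in $\{0\}\cup[1,1+10^{-4}]$, the igniters are off, $w=2+O(\ell^2)$, and $-3\ell\le u_a\le u_0$.*

*(ii) After stage $j$ opens, nothing switches until one of its detectors turns on, say at time $t$. The corresponding resetter is on at time $t+1$. At time $t+4$ the stage closes, its pulses go off for good, and the next stage opens. A trim turns on one step after a linked resetter first does. Latches never turn off.*

*(iii) Both forced detectors turn on one step after their stage opens. While $s_j$ is on and $o_j$ is off, an ordinary detector $d_{ja}$ that is off turns on if $u_a<-2.1\ell$, and stays off if $u_a>-1.9\ell$.*

*(iv) If a resetter of $y_a$ is on, then $\ell\le u_a^+\le u_a+9\ell$. Otherwise, $u_a$ moves by $O(\ell^2)$ when $|u_a|\le3\ell$, decreases by $\Omega(\ell^2)$ when $|u_a|\ge\ell/2$, and satisfies $u_a^+\ge\ell-O(\ell^2)$ when $u_a\ge\ell$.*

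*Proof* While the gates have magnitude at most 2 and the analog coordinates are bounded, every entry of Table 2 has magnitude at most $5\cdot10^{-5}$. This gives the range of the gates.

At time 1, exactly $s_1$ and the pairs $\iota,\iota'$ are on, and $\iota=\pi_0+o(\ell^3)$. Hence at time 2 we have $y_a=y^*+o(\ell^3)$ and $w=2+o(\ell^3)$. From then on the latches $\iota'$ keep the igniters off. We continue by induction on time.

Given (i), Table 2 yields the following rules.

- A latch that is on stays on, because of the coefficient $\Lambda$.
- If $o_j$ is on, all pulses of stage $j$ are off at the next step.
- If $o_j$ is off, a detector that is on stays on, and $e_{ja}$ turns on one step after $d_{ja}$ and then stays on.
- The latch $f_j$ turns on one step after the first resetter of stage $j$, then $o_j$ one step later, and then $s_{j+1}$.
- A trim turns on one step after a linked resetter does.

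When $d_{ja}=e_{ja}=o_j=0$, the input of an ordinary detector is $\ell^2\big(-u_a+(2s_j-4)\ell+o(\ell)\big)$. That of a forced detector is $\ell^3(2s_j-1+o(1))$. Both are negative before the stage opens. This proves (ii) and (iii).

At most two detectors are on at once. Hence $|w^+-2|\le|w-2|/(2-p)+O(\ell^2)$, which preserves the bound on $w$.

Let $e$ and $d$ be the values of the current resetter and ordinary detector of $y_a$, with $d=0$ in a forced stage. Then

$$\chi(y_a^+)=\chi(y_a)-G(u_a)+4\ell e-\ell^2d+O(\ell^3).$$

Moreover, $\chi(y_a)-G(u_a)=\chi(y^*)+(1-\kappa)u_a$ is increasing in $u_a$. Together with $1\le P'\le2$ and $G(u)=\Theta(u^2)$, this gives (iv).

It remains to bound $u_a$. Once $u_a<-2.1\ell$, parts (ii) and (iii) show that within six steps a resetter of $y_a$ is on or the last stage has closed. So $u_a\ge-3\ell$. A stage raises $u_a$ through its resetter by at most $27\ell$, and in an ordinary stage this starts from a negative value. Without a resetter, $u_a^+\le\max\{u_a,\ell\}$. There are $m$ forced stages, so $u_a\le27(m+1)\ell\le u_0$. □

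### 5.3 Passage Times

Fix $a$ and write $y=y_a$, $u=u_a$. Consider a trim $z$ of $y$ that is on while its linked resetters are off. For fixed $|u|\le u_0$, its update is a contraction of $[1,1+10^{-4}]$ with factor at most $\frac18$. The fixed point $\zeta_z(u)$ satisfies $|\zeta_z'|\le3|\omega_z|$ and $\zeta_z''=O(\omega_z^2)$. Therefore

$$|z^+-\zeta_z(u^+)|\le\tfrac18|z-\zeta_z(u)|+3|\omega_z|\,|u^+-u|.\tag{11}$$

Let $Z$ be the set of trims of $y$ that are on. Define $g(u)$ as $\chi(y)-q_y$, computed from the perturbed data, with each $z\in Z$ set to $\zeta_z(u)$ and all other gates set to zero.

Then $g-G=O(\ell^3)$ in $C^2[-u_0,u_0]$. So $g$ has a minimizer $\hat u=O(\ell^3)$. With $\delta=g(\hat u)$ and $v=u-\hat u$,

$$\delta+c_1v^2\le g(u)\le\delta+c_2v^2,\tag{12}$$

where $c_1,c_2>0$ depend only on $p,\kappa,u_0$. We call $\delta$ the *slope* of $y$. Initially $\delta=o(\ell^3)$. Turning on a trim of weight $\omega_z$ changes $\delta$ by $-\omega_z$, with relative error at most $2\cdot10^{-4}$.

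A *run* of $y$ begins when its resetter goes off at the opening of an ordinary stage. It is *completed* when a resetter of $y$ next turns on in the same round. Otherwise it ends with the round. A run starts with $u\ge\ell$, and $Z$ is constant during it.

**Lemma 8.** *There are $c_3,c_4>0$, depending only on $p,\kappa,u_0$, such that the following hold for large $m$. Consider a run in round $i$ with slope $\delta\le3h$, where $h=h_i$.*

*(i) If $\delta\le-h/20$, the run is not completed.*

*(ii) A completed run lasts at least $c_3h^{-1/2}$ steps.*

*(iii) If $\delta\ge h/20$, the run lasts at most $c_4h^{-1/2}$ steps.*

*Proof* We first control the lag $E=\sum_{z\in Z}|\tilde\omega_z|\,|z-\zeta_z(u)|$, where $\tilde\omega_z$ is the perturbed weight. Every deviation $|z-\zeta_z(u)|$ is at most $10^{-4}$. For a trim of round $i'<i$, inequality (11) improves this to $10^{-4}8^{-(i-i'-1)}+O(\ell^3)$. The weights of round $i'$ have total magnitude below $6h_{i'}$. Summing over rounds gives $E\le h/500+O(\ell^6)$.

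We claim that during the run

$$E\le\tfrac12|g(u)|+h/100.\tag{13}$$

If $|u|\ge\ell/2$, this follows from $g(u)=\Omega(\ell^2)$. Once $u<-\ell$, it keeps decreasing for the rest of the run. While $u\ge-\ell$, the detectors of $y$ are off, and so

$$u-u^+=\vartheta\,(g(u)+\epsilon),\qquad1\le\vartheta\le2,\quad|\epsilon|\le E.\tag{14}$$

Suppose that (13) holds at $u$ and that $|u^+|<\ell/2$. Then $|u|\le\ell$ by Lemma 7(iv), and $|u^+-u|\le3|g(u)|+h/50$. By (11), and since $g'=O(\ell)$ on $[-\ell,\ell]$,

$$E^+\le\big(\tfrac1{16}+o(1)\big)|g(u)|+\big(\tfrac1{800}+o(1)\big)h,\qquad|g(u^+)|\ge|g(u)|-o(1)\big(|g(u)|+h\big).$$

These inequalities give (13) at the next step, and the claim follows.

Put $v_0=(h/(40c_2))^{1/2}$, which is $o(\ell)$. By (13) and (14),

$$u-u^+\le3\max\{g(u),0\}+h/50\qquad\text{while }u\ge-\ell.$$

If $v>v_0$ and $u\le\ell$, the right side is $O(v^2)\le v/2$. Together with Lemma 7(iv), this shows that $v>v_0$ always implies $v^+>v_0/2$. A completed run must reach $v<0$.

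(i) For $0\le v\le v_0$, (12) gives $g\le-h/40$. Then $g+\epsilon<0$ in (14), so $u$ increases. Hence $v$ never becomes negative.

(ii) For $0\le v\le v_0$, each downward step is at most $10h$. Crossing from $v_0/2$ to 0 takes at least $v_0/(20h)$ steps.

(iii) While $u\ge-\ell$, (12)–(14) give $u-u^+\ge h/100+c_1v^2/2$. The run therefore spends $O(h^{-1/2})$ steps in $|v|\le\sqrt h$. It spends $O(1+2^{-k}h^{-1/2})$ steps in $2^k\sqrt h\le|v|\le2^{k+1}\sqrt h$. There are $O(\log(1/h))$ such ranges, so the total is $O(h^{-1/2})$, with a constant depending only on $c_1$. Once $u<-\ell$, parts (i) and (iv) of Lemma 7 allow only $O(1/\ell)=o(h^{-1/2})$ further steps. □

### 5.4 Proof of Theorem 3

Fix $K>c_4/c_3$. We prove by induction that every round is reached and that, after the forced stage of round $i$,

$$|\delta_{\rm tested}|\le h_i,\qquad h_i\le\delta_{\rm timer}\le3h_i.\tag{15}$$

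Assume (15). Both coordinates begin a run when the forced stage closes. The timer is in a run whenever an ordinary stage opens, so Lemma 8(iii) shows that each of the $K$ ordinary stages closes. Let $\delta$ be the tested slope at the start of these stages.

**Case (a): the third trim turns on.** The first run of the tested coordinate was then completed. By Lemma 8(i), $\delta>-h_i/20$. The trim lowers the slope by $h_i$, up to the relative error $2\cdot10^{-4}$.

**Case (b): the third trim stays off.** The timer was then reset in every ordinary stage, so it completed $K$ runs. By Lemma 8(ii), the run of the tested coordinate lasted at least $Kc_3h_i^{-1/2}>c_4h_i^{-1/2}$ steps. By Lemma 8(iii), $\delta<h_i/20$.

In both cases the tested slope ends the round in $[-1.06,\,0.05]\,h_i$. The first trim of round $i+1$ moves it into

$$[0.93,\,2.06]\,h_i\subset[h_{i+1},\,3h_{i+1}].$$

It stays there while that coordinate serves as the timer. The second trim of round $i+2$ then moves it into

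$$[-0.58,\,0.57]\,h_i\subset[-h_{i+2},\,h_{i+2}].$$

Initially both slopes are $o(\ell^3)$. So $y_1$ satisfies (15) in round 1, and the last two displays apply to $y_2$ with $i=0$. This completes the induction.

The first ordinary stage of round $m$ completes a run with slope at most $3h_m$. The support changes at the end of that run, so Lemma 8(ii) gives

$$J\ge c_3h_m^{-1/2}\ge(5/4)^{m/2}$$

for large $m$. Since $n=\Theta(m)$, this is at least $2^{cn}$. The remaining assertions are in Lemma 6. □

*Remark 2* Gaussian observation noise with $\sigma\le n^{-5}$ satisfies (10) with probability $1-e^{-\Omega(n^2)}$. Hence $p/2$ cannot be replaced by a smaller constant in Theorem 2. These instances have $\Delta=O(n)$, so Algorithm 1 stops on them after $O(n)$ iterations. By Lemma 2, PG remains at least $\theta/2$ above its limiting objective value for $2^{\Omega(n)}$ iterations.

## 6 Conclusion

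For $L_p$ least squares, a final support can be reached and certified in a number of iterations proportional to $\Delta/(\alpha\nu^2)$, for fixed $p$ and $\theta$ and for every design matrix. The argument uses the quadratic loss and the negative fourth derivative of the penalty, which make a long probing step succeed wherever the restricted Hessian is nearly singular.

Without such steps, the constant $p\alpha/2$ assumed in [1] separates polynomial from exponential identification under observation noise. We have not treated equality at the threshold, dense additive perturbations of $A$, or the corresponding questions for ADMM and accelerated methods.
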